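# Average derivative estimation under Gaussian measurement error: when is a finite variance enough?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an influence function with finite variance is, on its own, enough for $\sqrt n$ estimation of the density weighted average derivative. The regressor is scalar and is measured once, with standard normal error. The outcome is bounded, with conditional variance bounded away from zero. The answer depends on the tails of the observed regressor $X$. Suppose $E\exp\{\kappa X^2/\log^2(e+|X|)\}<\infty$. If $\kappa=100$, which covers every sub-Gaussian regressor, a single estimator is $\sqrt n$-consistent and asymptotically normal with no further smoothness condition. If $\kappa=1/1000$, every estimator fails to be $\sqrt n$-consistent at some fixed distribution satisfying the conditions. The critical tail behavior is thus identified up to the value of $\kappa$.

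## 1. Introduction

The density weighted average derivative of Powell, Stock and Stoker (1989) is a standard example of a nonparametric quantity that can be estimated at the parametric rate. Fan (1995) showed that this rate survives ordinary smooth measurement error in the regressor. Dong, Otsu and Taylor (2019), henceforth DOT, considered Gaussian error. Their statement is unusual in that its only quantitative restriction on the regression function and the regressor density is that the limiting variance be finite. No assumption controls the smoothing bias.

This raises the question of whether a finite variance can be enough. Without measurement error, the analogous statement for $\int f^2$ is false. Ritov and Bickel (1990) showed that a finite information bound does not guarantee any polynomial rate. With Gaussian error, however, the existence of an influence function is itself a strong smoothness restriction.

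Existing results do not settle the matter. For $\int f^2$ under standard normal error, Butucea (2007) obtained efficient estimation when $\int|f^{\rm ft}(t)|^2e^{(1+c)t^2}dt<\infty$ for some $c>0$, and the parametric rate up to a logarithmic factor when $c=0$. A finite variance implies neither condition. For average derivatives, Dong and Sasaki (2022) impose a separate bias condition that requires a polynomially small bandwidth, which Gaussian error does not permit. Graham and Rotnitzky (2026) study what norm bounds on the solutions of inverse problems imply for local inference, but for linear functionals and unknown operators.

We show that the answer depends on the tails of the regressor, in the model with a bounded outcome and one scalar measurement with known Gaussian error. If the tails are lighter than $\exp(-\kappa x^2/\log^2|x|)$ for a large $\kappa$, a finite variance suffices, and one estimator attains the limit stated by DOT. For a small $\kappa$, no estimator is $\sqrt n$-consistent at all distributions with a finite variance. The known-error result of DOT therefore needs an additional assumption. If the estimator is changed, a tail condition on the observed regressor is such an assumption. To our knowledge, neither this positive result nor the threshold has appeared before.

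Several of our tools are standard. The estimator is a one-step correction with sample splitting (Bickel, 1982; Klaassen, 1987), started from the least complex law in a confidence set (Donoho, 1988). The lower bound uses random signs and a sparse sequence of sample sizes, as in Bickel and Ritov (1988) and Ritov and Bickel (1990), together with a construction of Ingham (1934). The new step shows that the quadratic remainder is automatically negligible under light tails, by combining the positivity of the latent density with an uncertainty principle.

Section 2 gives the estimator and the results. The proofs are in the Appendix.

## 2. Main result

### 2.1. Setup and estimator

We observe an i.i.d. sample $\{Y_j,X_j\}_{j=1}^n$ from
$$E[Y|X^*]=g(X^*),\qquad X=X^*+\epsilon,\qquad \epsilon\sim N(0,1)\text{ independent of }(Y,X^*).\tag{1}$$
Any other known error variance reduces to this case by rescaling. Let $f$ be the density of $X^*$ and $G=gf$. The parameter is
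$$\theta=E[g'(X^*)f(X^*)]=-2\int Gf'.$$
Write $\phi$ for the standard normal density, $Kh=\phi*h$, and $h^{\rm ft}(t)=\int e^{-itx}h(x)dx$. The density of $X$ is $p=Kf$.

Without measurement error, the influence function is $2\{G'(X^*)-Yf'(X^*)-\theta\}$. Its observable counterpart is $2(r-\theta)$, where
$$r(X,Y)=b(X)-Ya(X),\qquad Ka=f',\quad Kb=G'.\tag{2}$$
DOT write $r$ as the formal series solution of (2),
$$\sum_{k=0}^\infty\frac{(-1/2)^k}{k!}\{G^{(2k+1)}(X)-Yf^{(2k+1)}(X)\}.\tag{3}$$
We take (2) as the definition. Let $\mathcal M$ be the set of laws $Q$ satisfying (1) such that $|Y|\le1$, $f$ and $G$ are continuously differentiable, and (2) has a solution with
$$J(Q)=E_Q[a(X)^2+b(X)^2]<\infty .$$
The solution is unique by Lemma 1. A subscript $Q$ marks the objects attached to $Q$.

Set
$$m=\lceil n/\log n\rceil,\qquad T=\sqrt{\log m},\qquad \eta=T^2/\sqrt m,\qquad \delta=T^6/\sqrt m.$$
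The estimator is built in three steps.

*Step 1.* Let $\mathbb P_m$ be the empirical measure of the first $m$ observations. Let $\mathcal I$ be the set of intervals with endpoints in $\{j/m:|j|\le m^2\}\cup\{\pm\infty\}$. Let $\mathcal C$ consist of the $Q\in\mathcal M$ such that
$$|(\mathbb P_m-Q)(Y^k1\{X\in I\})|<\eta\sqrt{Q(X\in I)}+\eta^2\quad\text{for }k=0,1\text{ and all }I\in\mathcal I.$$
Choose $\hat Q\in\mathcal C$ minimizing $J$ up to $1/m$.

*Step 2.* Let $\mathcal H(Q)$ be the set of real functions $h$ with
$$\|h\|_1\le2,\qquad \int_{|s|>T^2}|h|\le\delta^2,\qquad K|h|\le3(p_Q+\delta^2),\qquad |Kh|\le\delta\sqrt{p_Q+\delta^2}.$$
A *trimming function* for $Q$ is a measurable $\chi:\mathbb R\to[0,1]$ that equals one where $p_Q\ge m^{-4/5}$ and zero where $p_Q\le\delta^2$. Define
$$\mathrm{bias}_Q(\chi)=\sup_{h\in\mathcal H(Q)}\ \max_{\alpha\in\{a_Q,b_Q\}}\Big|\int\chi\,\alpha\,Kh-\int h\,K\alpha\Big|.$$
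Choose a trimming function $\hat\chi$ for $\hat Q$ minimizing this quantity up to $1/m$.

*Step 3.* With $\hat r(x,y)=\hat\chi(x)r_{\hat Q}(x,y)$, set
$$\hat\theta=\theta(\hat Q)+2\Big\{\frac1{n-m}\sum_{j>m}\hat r(X_j,Y_j)-E_{\hat Q}[\hat r]\Big\}.\tag{4}$$

If one of these objects does not exist, put $\hat\theta=0$. Each $Q$ belongs to $\mathcal C$ on an open set of values of a finite-dimensional statistic. Hence $\hat Q$ can be chosen measurably, with countably many values.

### 2.2. Asymptotic properties

We use two assumptions.

**Assumption V.** *The law $P$ of the data belongs to $\mathcal M$.*

**Assumption T($\kappa$).** $E\exp\{\kappa X^2/\log^2(e+|X|)\}<\infty$.

Suppose $|Y|\le 1$ and $\mathrm{Var}(Y|X)$ is bounded away from zero. Since $\mathrm{Var}(r)\ge E[a(X)^2\mathrm{Var}(Y|X)]$, the requirement $J(P)<\infty$ is then equivalent to $\mathrm{Var}(r)<\infty$, which is Assumption SS (5) of DOT. It is the familiar range condition for an influence function to exist (van der Vaart, 1991). The error in (1) covers their whole supersmooth class, because $Ce^{-\mu|t|^\gamma}$ with even $\gamma$ is a characteristic function only if $\gamma=2$. Assumption T($\kappa$) holds for every $\kappa$ if $X^*$ is sub-Gaussian.

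Our results are as follows.

**Theorem 1.** *Under Assumptions V and T(100),*
$$\sqrt n(\hat\theta-\theta)=\frac2{\sqrt n}\sum_{j=1}^n\{r(X_j,Y_j)-\theta\}+o_p(1)\ \xrightarrow{d}\ N(0,4\mathrm{Var}(r)).$$

**Theorem 2.** *For every sequence of estimators $\tilde\theta_n$ based on $\{Y_j,X_j\}_{j=1}^n$, there is a law $P$ satisfying Assumptions V and T(1/1000) such that*
$$\limsup_{n\to\infty}P\big(\sqrt n\,|\tilde\theta_n-\theta|>c\big)\ge1/5\qquad\text{for every }c>0.$$
*Under this law $Y\in\{-1,1\}$ and $|g|\le1/9$, the functions $f>0$ and $g$ are infinitely differentiable, and the series (3) converges everywhere to $r$.*

The law in Theorem 2 does not depend on $n$, and it satisfies all the distributional conditions in the Corollary of DOT. That Corollary therefore fails as stated, whatever the kernel and bandwidth. (We refer throughout to their working paper.) Theorem 1 recovers its limiting distribution under a tail condition, for bounded outcomes and a different estimator.

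Theorem 1 covers densities that the Fourier conditions in Section 1 exclude. Let $\phi_v$ be the $N(0,v)$ density, and for small $c>0$ take
$$f=\phi_6+c\sum_{k\in\{2,4,8,\dots\}}KA_k,\qquad A_k(x)=e^{k^2/40}\phi(x-k)\sin\{k(x-k)\}.$$
Here $|KA_k|\le\sqrt3e^{-k^2/10}\phi_6$ and $\int (A_k')^2\phi_7\le Ck^2e^{-k^2/60}$. So $f$ is within a constant factor of a normal density, and $E[a(X)^2]<\infty$. Yet $\int|f^{\rm ft}|^2e^{t^2}dt=\infty$, because $\sum A_k$ is not square integrable.

The form of the threshold has an informal explanation. A perturbation that moves $\theta$ by $n^{-1/2}$ without being detected must concentrate in a band of width about $1/T$ around a frequency of order $T$, with exponentially small leakage. It must also fit under $f$. An uncertainty principle forces such a function to occupy an interval of length of order $T\log T$. The tails $\exp(-\kappa x^2/\log^2|x|)$ are those for which the sample range has this order.

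Some limitations should be noted. We do not determine the critical $\kappa$, and we do not treat an unknown error distribution. The estimator (4) establishes attainability and is not proposed for computation. We make no claim about the deconvolution kernel estimator under light tails.

The proof of Theorem 1 also yields confidence intervals.

**Corollary.** *Suppose Assumptions V and T(100) hold and $\mathrm{Var}(r)>0$. Let $\hat s^2$ be the sample variance of $\{\hat r(X_j,Y_j)\}_{j>m}$. Then $\sqrt n(\hat\theta-\theta)/(2\hat s)\xrightarrow{d}N(0,1)$.*

## Appendix A. Proof of Theorem 1

Bernstein's inequality and a union bound over the $O(m^4)$ intervals in $\mathcal I$ give $P\in\mathcal C$ with probability tending to one. We work on this event and write $Q=\hat Q$. Then $J(Q)\le J(P)+1/m$, so the lemmas of Appendix B apply with $V=J(P)+1$. By Lemma 3, the functions $h_f=f-f_Q$ and $h_G=G-G_Q$ belong to $\mathcal H(P)\cap\mathcal H(Q)$.

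Let $\mathbb P'$ be the empirical measure of the last $n-m$ observations. From (4),
$$\hat\theta-\theta=2(\mathbb P'-P)\hat r+R_n,\qquad R_n=\theta(Q)-\theta+2(P-Q)\hat r .$$

We first bound $R_n$. Direct calculation and integration by parts give
$$(P-Q)\hat r=\int\hat\chi\,b_Q\,Kh_f-\int\hat\chi\,a_Q\,Kh_G,$$
$$\theta-\theta(Q)=2\int(h_f\,Kb_Q-h_G\,Ka_Q)-2\int h_Gh_f'.$$
Hence $|R_n|\le4\,\mathrm{bias}_Q(\hat\chi)+2|\int h_Gh_f'|$. Lemma 5 bounds the first term. Parseval's identity, the Cauchy–Schwarz inequality and Lemma 6 bound the second. Since $n/m\sim T^2$,
$$R_n=O(m^{-1/2}T^{-2})=o(n^{-1/2}).$$

We next show that, uniformly on the event,
$$P(\hat r-r)^2\to0.\tag{5}$$
Take any sequence of possible values $Q_m$ of $\hat Q$, with associated $p_m,f_m,G_m,a_m,b_m,\chi_m$. The definition of $\mathcal H(P)$ gives $p_m\to p$ pointwise. It also gives $Kh_f,Kh_G\to0$ in $L^2$, by (7) below. Together with Lemma 2, this implies $f_m'\to f'$ and $G_m'\to G'$ pointwise.

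The pairs $(a_m\sqrt{p_m},b_m\sqrt{p_m})$ are bounded in $L^2(dx)$. Let $(\bar a\sqrt p,\bar b\sqrt p)$ be a weak limit point. By Lemma 1, $1/p_m(x)\le Ce^{(C+|x|)^2/2}$. Dominated convergence then gives $\phi(\cdot-s)/\sqrt{p_m}\to\phi(\cdot-s)/\sqrt p$ in $L^2(dx)$ for each $s$. Therefore $K\bar a=f'$ and $K\bar b=G'$, so $(\bar a,\bar b)=(a,b)$. Because $\limsup J(Q_m)\le J(P)$, the weak convergence is strong.

On $\{p_m>\delta^2\}$ we have $p\le4p_m$. The multipliers $\chi_m\sqrt{p/p_m}$ are thus bounded by two, and they converge pointwise to one. This proves (5).

By (5) and Chebyshev's inequality, conditionally on the first $m$ observations, $(\mathbb P'-P)(\hat r-r)=o_p(n^{-1/2})$. Since $Pr=\theta$ and $m/n\to0$, the theorem follows from the central limit theorem. Conditional Markov's inequality and (5) give $\mathbb P'(\hat r-r)^2=o_p(1)$, which proves the Corollary. ∎

## Appendix B. Lemmas

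The positive constants $C$ and $c$ may depend on $V$ and $P$, and all statements are for large $m$. In Lemmas 1, 2, 4 and 5 we consider one law $Q$ and drop its subscript. We let $(\psi,\alpha)$ denote either $(f,a)$ or $(G,b)$, so that $|\psi|\le f$ and $\psi'=K\alpha$. Write $\|\alpha\|_p^2=\int|\alpha|^2p$ and $\ell=-\log p$, and define $\varrho>0$ by $\phi(\varrho(x))=p(x)$. Call $Q\in\mathcal M$ *admissible* if $J(Q)\le V$ and $Q(|X^*|>T^2)\le\delta^2$.

The bounds on $\ell$ in the first lemma are known; see Jiang and Zhang (2009).

**Lemma 1.** *We have $\ell''\le1$, $|\ell'|\le\varrho$ and $|\varrho'|\le1$. For any $\beta$ with $\|\beta\|_p<\infty$, we have $K|\beta|\le C\|\beta\|_p/p$, and $K\beta=0$ implies $\beta=0$ a.e.*

*Proof.* We have $\ell'(x)=E[x-X^*|X=x]$ and $\ell''(x)=1-\mathrm{Var}(X^*|X=x)$. By Jensen's inequality,
$$e^{\ell'(x)^2/2}\le E[e^{(x-X^*)^2/2}|X=x]=e^{\varrho(x)^2/2}.$$
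Also $\varrho'=\ell'/\varrho$. Thus $1/p(s+u)\le Ce^{(\varrho(s)+|u|)^2/2}$, and the Cauchy–Schwarz inequality gives the bound on $K|\beta|$. The last claim is uniqueness of the Laplace transform of $\beta\phi$. ∎

**Lemma 2.** *If $J(Q)\le V$, then $\int(1+t^2)|\psi^{\rm ft}(t)|^2e^{t^2/20}dt\le C$. Consequently $\psi$ is entire, and $|\psi'(s+it)|\le Ce^{10t^2}$.*

*Proof.* Let $S(x,t)=\int\psi'(x+u)e^{-u^2-itu}du$. Integration by parts and $|\psi|\le f$ give
$$|S|\le C(1+|t|)p(x).$$
Substituting $\psi'=K\alpha$ instead gives $S=3^{-1/2}e^{-t^2/6}\int\alpha(x+u)e^{-u^2/3-itu/3}du$. By Lemma 1,
$$|S|\le Ce^{-t^2/6}\Big(\int e^{-2u^2/3+(\varrho(x)+|u|)^2/2}du\Big)^{1/2}\le Ce^{-t^2/6}p(x)^{-2}.$$
Raise the two bounds to the powers $5/3$ and $1/3$ and multiply. This yields $|S|^2\le C(1+t^2)e^{-t^2/18}p(x)$. Integrating over $x$ and using Parseval's identity,
$$\int\tau^2|\psi^{\rm ft}(\tau)|^2e^{-(\tau-t)^2/2}d\tau\le C(1+t^2)e^{-t^2/18}.$$
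Summing over unit intervals, and using $|\psi^{\rm ft}|\le1$ near zero, proves the first claim. The second follows from Fourier inversion and the Cauchy–Schwarz inequality. ∎

**Lemma 3.** *Suppose $P$ satisfies T(100), both $P$ and $Q$ lie in $\mathcal C$, and $J(P),J(Q)\le V$. Then $P$ and $Q$ are admissible, and $f-f_Q$ and $G-G_Q$ belong to $\mathcal H(P)\cap\mathcal H(Q)$. Moreover, with $L=T(\log T)/13$,*
$$P(|X|>L)+Q(|X|>L)\le m^{-9/16}.\tag{6}$$

*Proof.* The inequalities defining $\mathcal C$ imply $|\sqrt{P(X\in I)}-\sqrt{Q(X\in I)}|\le2\eta$ for $I\in\mathcal I$. Assumption T(100) gives $P(|X|>L-1)\le m^{-100/169+o(1)}$, and (6) follows. Similarly, both laws give probability $O(\eta^2)$ to $\{|X|>T^2\}$. By symmetry of $\epsilon$, the same holds for $\{|X^*|>T^2\}$. Hence both are admissible.

Let $h$ be either difference, so that $|h|\le f+f_Q$. The first two conditions defining $\mathcal H$ are now clear. Rounding endpoints to the grid shows that every interval $I\subset[-m,m]$ satisfies
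$$\Big|\int_IKh\Big|\le C\eta\{\sqrt{P(X\in I)}+\eta\}.$$
Fix $|x|\le m-1$ and put $U(v)=\int_x^{x+v}Kh$. For $|v|\le1/T$, Lemma 1 gives $p(x+v)\le C(p(x)+1/m)$, and so $|U(v)|\le C\eta\sqrt{p(x)+\eta^2}$.

The function $U$ is entire and bounded by two on the unit disc. Its Taylor polynomial of degree $\lceil T^2\rceil$ is therefore within $m^{-2}$ of $U$ on $[-1/T,1/T]$. Bernstein's inequality for polynomials gives
$$|Kh(x)|=|U'(0)|\le CT^3\eta\sqrt{p(x)+\eta^2}\le\delta\sqrt{p(x)+\delta^2}.$$
For $|x|>m-1$, the tail bounds give $|Kh|\le p+p_Q\le C\eta^2\le\delta^2$.

Taking $h=f-f_Q$ shows that $p_Q\le2(p+\delta^2)$. Hence $K|h|\le3(p+\delta^2)$. The same argument applies with $P$ and $Q$ exchanged. ∎

Any $h\in\mathcal H(Q)$ satisfies
$$\int|Kh|^2\le C\delta^2.\tag{7}$$
Indeed, $|Kh|^2\le2\delta^2p$ where $p\ge\delta^2$, and $|Kh|^2\le\sqrt2\,\delta^2K|h|$ elsewhere.

Now let $Q$ be admissible. Let $R$ be the union of the components of $\{p>\delta^2\}$ that meet $\{p\ge m^{-4/5}\}$. Admissibility gives $R\subset[-2T^2,2T^2]$. Since $|\varrho'|\le1$, each endpoint of $R$ is at distance at least $T/10$ from $\{p\ge m^{-4/5}\}$. In particular, $R$ has $O(T)$ components.

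Define $\zeta(x)=x-\ell'(x)/2$, which is an increasing bijection of $\mathbb R$ by Lemma 1. For $h\in\mathcal H(Q)$ and a possibly complex $\beta$ with $\|\beta\|_p<\infty$, put
$$D_\beta(z,s_0)=\int h(s)\big\{K(\beta1_{(z,\infty)})(s)-K\beta(s)1\{s>s_0\}\big\}ds.$$
For $z_1<z_2$ and $s_1<s_2$,
$$\int_{z_1}^{z_2}\beta\,Kh=\int_{s_1}^{s_2}h\,K\beta+D_\beta(z_1,s_1)-D_\beta(z_2,s_2).\tag{8}$$

**Lemma 4.** *Let $Q$ be admissible and $h\in\mathcal H(Q)$.*

*(i) $|D_\beta(x,\zeta(x))|\le C\|\beta\|_p\,K|h|(x)/\sqrt{p(x)}$.*

*(ii) If an open set $U$ contains $\{p\ge m^{-4/5}\}$, then $\int_{\mathbb R\setminus\zeta(U)}|h|\le m^{-9/16}$.*

*(iii) For real $\xi$ with $|\xi|\le1$, $\ \big|\int h(s)e^{i\xi s-\xi^2/2}\psi'(s+i\xi)ds\big|\le CT\delta$.*

*Proof.* (i) If $s\le\zeta(x)$, then $2(x-s)\ge\ell'(x)$. Using $\ell''\le1$,
$$\int_0^\infty\frac{\phi(x+u-s)^2}{p(x+u)}du\le\frac{\phi(x-s)^2}{p(x)}\int_0^\infty e^{-2u(x-s)+u\ell'(x)-u^2/2}du\le C\frac{\phi(x-s)^2}{p(x)}.$$
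Thus $|K(\beta1_{(x,\infty)})(s)|\le C\|\beta\|_p\phi(x-s)/\sqrt{p(x)}$. If $s>\zeta(x)$, the expression in braces equals $-K(\beta1_{(-\infty,x)})(s)$, and the same bound holds by symmetry. Integrate against $|h|$.

(ii) Define $\varrho_1>0$ by $\phi(\varrho_1)=m^{-4/5}$. If $s=\zeta(x)$ with $x\notin U$, then $\varrho(x)>\varrho_1$ and $|s-x|\le\varrho(x)/2$. Let $x'$ lie between $s$ and $x$, at distance $\min(|x-s|,\varrho_1/2)$ from $s$. Since $|\varrho'|\le 1$, we have $\varrho(x')\ge\varrho_1$. Hence
$$\int_{s-1}^{s+1}|h|\le\frac{K|h|(x')}{\phi(\varrho_1/2+1)}\le m^{-3/5+o(1)}.$$
We can cover $[-T^2,T^2]\setminus\zeta(U)$ by $O(T^2)$ such intervals. The remaining mass is at most $\delta^2$.

(iii) Take $\beta(x)=e^{i\xi x}\alpha(x)$. Then $K\beta(s)=e^{i\xi s-\xi^2/2}\psi'(s+i\xi)$, which is bounded by Lemma 2. Apply (8) to each component of $R$, with $s_j=\zeta(z_j)$. The Cauchy–Schwarz inequality gives $|\int_R\beta\,Kh|\le C\delta|R|^{1/2}\le CT\delta$. Each of the $O(T)$ endpoint terms is $O(\delta)$ by (i). Part (ii) bounds the integral outside $\zeta(R)$. ∎

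Cutting at the endpoints of $R$ thus leaves a bias bound that exceeds $m^{-1/2}$ by logarithmic factors. The next lemma removes these factors by averaging over the cut points.

**Lemma 5.** *Every admissible $Q$ has a trimming function with $\mathrm{bias}_Q(\chi)\le C\delta e^{-cT}$.*

*Proof.* For each endpoint $e$ of $R$ we construct a point $x_e$ and a random point $Z_e$. Both lie in the closure of the corresponding component, within distance one of $e$, and neither depends on $h$ or $\alpha$. They will satisfy
$$|E\,D_\alpha(Z_e,\zeta(x_e))|\le C\delta e^{-cT}.\tag{9}$$
Given this, let $\chi(x)$ be the probability that $x$ remains in $R$ when each endpoint $e$ is moved to $Z_e$. This is a trimming function. The lemma then follows from (8), (9), Lemma 2 and Lemma 4 (ii).

By reflection and translation, we may assume that $e=0$ is a right endpoint.

*Choice of the points.* On $[-1,0]$ we have $|\ell'|\le\sqrt2T$. The nonincreasing function $\ell'(x)-x$ therefore drops by at most $3T$ there. Put $M=10^6$. For some $W\in\{M^{-1},M^{-2},\dots,M^{-M^2}\}$, its drop on $[-MW,-W/M]$ is at most $6T/M^2$. Let $x_e=-W$ and $s_0=\zeta(x_e)$, and let $\lambda$ be the tangent line to $\ell$ at $x_e$. Then
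$$|\lambda-\ell|\le9TW/M+1\quad\text{on }[-MW,0].\tag{10}$$
Let $v=W/(16T)$, and let $Z_e$ be a $N(-W,v)$ variable clipped to $[-2W,0]$.

*Factorization.* Define
$$\tilde\alpha(x)=\alpha(x)e^{-\lambda(x)/2-(x+W)^2/2},\qquad q_\pm(z)=e^{\lambda(0)/2+W^2/2}\int_{\pm(s-s_0)>0}h(s)\phi(s)e^{(s-s_0)z}ds.$$
Then $\tilde\alpha(q_++q_-)=\alpha\,Kh$ on the real line, and
$$D_\alpha(z,s_0)=\int_z^\infty\tilde\alpha q_--\int_{-\infty}^z\tilde\alpha q_+.$$
Since $\ell''\le1$, we have $\|\tilde\alpha\,e^{(\cdot+W)^2/4}\|_2\le C$.

The function $\tilde\alpha$ has almost no low frequencies. Completing the square and applying Lemmas 1 and 2, we find for $|t|\le T/10$ that
$$|\tilde\alpha^{\rm ft}(t)|\le C\sqrt{p(x_e)}\,e^{\ell'(x_e)^2/8}|\psi'(s_0-it)|\le Cp(x_e)^{1/4}e^{10t^2}\le Cm^{-1/10}.\tag{11}$$

*Bounds on $q_\pm$.* Put $\delta_0=\delta e^{5TW/M}$. By (10) and $K|h|(0)\le6\delta^2$,
$$|q_\pm(x+iy)|\le C\delta_0\ \text{ if }\pm x\le0,\qquad |q_\pm(x+iy)|\le C\delta_0e^{3T|x|+x^2/2}\ \text{ for all }x.\tag{12}$$
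For the second bound, use $|s_0|\le T$ and split the integral at $|s|=2T$, applying $\|h\|_1\le2$ to the outer part.

On $[-MW,0]$, (10) and $|Kh|\le\delta\sqrt{2p}$ give $|q_++q_-|\le C\delta_0$. So $|q_-|\le C\delta_0$ on the negative real radius and on the imaginary radii of the disc $|z|\le MW$. Apply the two-constants theorem in each left quarter of this disc. The harmonic measure of the arc at $z$ is at most $2|z|^2/(MW)^2$, and $|q_-|\le C\delta_0e^{3TMW}$ on the arc. Therefore
$$|q_-(z)|\le C\delta_1\quad\text{for }|z|\le3W,\qquad\text{where }\delta_1=\delta e^{60TW/M}.\tag{13}$$

*Averaging.* Let $\Psi$ be the $N(-W,v)$ distribution function, extended to $\mathbb C$, and set $\Theta=\Psi q_--(1-\Psi)q_+$. For real $x$ with $u=|x+W|\ge W$,
$$\min\{\Psi(x),1-\Psi(x)\}\,e^{3T|x|+x^2/2}\le e^{-8Tu^2/W+7Tu^2/W}\le e^{-TW}.\tag{14}$$
By (12) and (14), the clipping has little effect:
$$E\,D_\alpha(Z_e,s_0)=\int\tilde\alpha\,\Theta+O(\delta_1e^{-TW}).$$
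Also $|\Psi(x+iy)|\le e^{y^2/(2v)}\Psi(x)$, and likewise for $1-\Psi$. So (12)–(14) give
$$|\Theta(x+iy)|\le C\delta_1e^{y^2/(2v)}\quad\text{for all real }x\text{ and }|y|\le W.$$

Let $\gamma=e^{-TW/3200}$ and $\Theta_\gamma(z)=\Theta(z)e^{-\gamma z^2}$. Replacing $\Theta$ by $\Theta_\gamma$ changes $\int\tilde\alpha\Theta$ by $O(\delta_1\gamma)$, and $\|\Theta_\gamma\|_2\le C\delta_1\gamma^{-1/4}$. Shifting the contour to $y=\pm Tv/10$ gives
$$\|\Theta_\gamma^{\rm ft}1\{|t|>T/10\}\|_2\le C\delta_1\gamma^{-1/4}e^{-T^2v/200}=C\delta_1\gamma^{3/4}.$$
By (11), the $L^2$ norm of $\tilde\alpha^{\rm ft}$ on $\{|t|\le T/10\}$ is at most $\gamma$. Parseval's identity now yields $|\int\tilde\alpha\Theta|\le C\delta_1\gamma^{3/4}$. Since $60/M<3/12800$ and $W\ge M^{-M^2}$, this proves (9). ∎

The last lemma is where the tail threshold arises. It uses Carleman's formula (Boas, 1954, Section 1.2) in the following form. If $F$ is entire and even with $F(0)=1$, then
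$$0\le\frac1\pi\int_0^\pi\log|F(e^{i\vartheta})|\sin\vartheta\,d\vartheta+\frac1\pi\int_0^1(\xi^{-2}-1)\log|F(\xi)|\,d\xi.\tag{15}$$
The right side equals $\sum(|z|^{-1}-|z|)\sin(\arg z)$, summed over the zeros of $F$ in the upper half of the unit disc.

**Lemma 6.** *Under the conditions of Lemma 3, both $h=f-f_Q$ and $h=G-G_Q$ satisfy*
$$\int|\tau||h^{\rm ft}(\tau)|^2d\tau\le Cm^{-1/2}T^{-2}.$$

*Proof.* Let $\Gamma(x,t)=\int h(s)\phi(s-x)e^{-its}ds$. For real $\xi$, Parseval's identity gives
$$\int e^{i\xi x}|\Gamma(x,t)|^2dx=\frac1{2\pi}\int h^{\rm ft}(\tau)\overline{h^{\rm ft}(\tau+\xi)}\,e^{-(t-\tau-\xi/2)^2-\xi^2/4}d\tau.\tag{16}$$
Multiply by $te^{-\xi t}$ and integrate over $t$. The result is
$$\iint te^{i\xi x-\xi t}|\Gamma|^2dx\,dt=-i\sqrt\pi\int h(s)e^{i\xi s-\xi^2/2}h'(s+i\xi)ds.\tag{17}$$
Lemma 4 (iii), applied separately to $P$ and to $Q$, shows that (17) is $O(T\delta)$ for $|\xi|\le1$.

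Let $\mathcal B=[-L,L]\times[T/4,4T]$. We claim that the integral of $|t|e^{|t|}|\Gamma|^2$ over $\{(x,|t|)\notin\mathcal B\}$ is at most $m^{-9/16+o(1)}$. There are three regions.

- For $|t|>4T$, Lemma 2 and (16) at $\xi=0$ give $\int|\Gamma|^2dx\le Ce^{-t^2/21}$.
- For $|t|<T/4$, split (16) at $|\tau|=T$. The inner part is at most $m^{7/16}\|Kh\|_2^2\le m^{-9/16+o(1)}$ by (7). The outer part is at most $Cm^{-9/16}$ by Lemma 2.
- For $|x|>L$ and $|t|\le4T$, use $|\Gamma|^2\le(p+p_Q)^2\le p+p_Q$ and (6).

Define the entire function
$$\Lambda(\xi)=\iint_{\mathcal B}te^{i\xi x-\xi t}|\Gamma|^2dx\,dt,\qquad \mu=\Lambda(0).$$
Since $|\Gamma(x,-t)|=|\Gamma(x,t)|$, the claim and (17) give $|\Lambda(\xi)-\overline{\Lambda(-\xi)}|\le CT\delta$ for $\xi\in[0,1]$. On this interval we therefore have
$$|\Lambda(\xi)|\le\mu e^{-T\xi/4},\qquad|\Lambda(-\xi)|\le\mu+CT\delta.$$

Suppose that $\mu\ge m^{-1/2}T^{-2}$, and let $F(\xi)=\Lambda(\xi)\Lambda(-\xi)/\mu^2$. Then $F(\xi)=Ee^{i\xi(x-x')-\xi(t-t')}$, where $(x,t)$ and $(x',t')$ are i.i.d. points of $\mathcal B$. Consequently,
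$$\log|F(e^{i\vartheta})|\le2L|\sin\vartheta|+4T,$$
$$\log|F(\xi)|\le\min\{8T^2\xi^2,\ 4T\xi,\ 10\log T-T\xi/4\}\quad\text{for }\xi\in[0,1].$$
In (15), use the three bounds on $[0,1/T]$, $[1/T,(\log T)/T]$ and $[(\log T)/T,1]$, respectively. This gives
$$0\le L-\frac{T\log T}{4\pi}+O(T\log\log T).$$
That is impossible for large $T$, because $13>4\pi$. Hence $\mu<m^{-1/2}T^{-2}$.

Finally, (16) at $\xi=0$ and Jensen's inequality give
$$\int|\tau||h^{\rm ft}|^2d\tau\le C\iint|t||\Gamma|^2dx\,dt\le C(\mu+m^{-9/16+o(1)}).\qquad∎$$

## Appendix C. Proof of Theorem 2

With $Y\in\{-1,1\}$, a law is determined by a pair $(f,G)$ with $|G|\le f$. The density of $(X,Y)$ is $\{Kf(x)+yKG(x)\}/2$. We first construct a perturbation at one frequency, and then superpose a sequence of them.

**One frequency.** Let $\omega$ be large, with $\omega^2\in2\pi\mathbb N$. Put
$$l=\omega\log\omega,\qquad\rho=e^{-\omega^2/4},\qquad N=\lfloor(\log\omega)^{1/4}\rfloor,\qquad\lambda^2=\frac{N^{-1/4}}{\rho N^2\omega^3}.$$
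Following Ingham (1934), let $w$ be the density of a sum of independent uniform variables on $[-3\omega/j,3\omega/j]$, for $1\le j\le\lceil2\omega^2\rceil$. Its support has half-length $(6+o(1))l$, and its variance is at most $5\omega^2$.

The transform $w^{\rm ft}(\xi)$ is a product of sinc functions. Keeping the first $k=\lfloor\min(3\omega|\xi|,2\omega^2)\rfloor$ factors gives $|w^{\rm ft}(\xi)|\le k!/k^k\le Ce^{-0.9k}$. In particular,
$$|w^{\rm ft}(t-\omega)|\le C\min(1,e^{t^2-\omega^2}),\qquad|t\,w^{\rm ft}(t-\omega)|\le\omega+1.\tag{18}$$

Let $I_1,\dots,I_N$ be adjacent intervals of length $N\omega$, starting at $7l$. For $\sigma\in\mathbb R^N$, define
$$S_\sigma=\sum_j\sigma_j1_{I_j},\qquad A_\sigma(x)=\lambda e^{i\omega x}(S_\sigma*w)(x),\qquad H_\sigma=KA_\sigma,\qquad B=\rho K^21_{[0,15l]}.$$
The function $A_\sigma$ is supported in $[l/2,14l]$. Also $\int H_\sigma=0$, because $N\omega^2\in2\pi\mathbb Z$.

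We show that, for large $\omega$ and $\Delta=cN^{-1/4}e^{-\omega^2}/(\rho\omega)$ with a small absolute constant $c$,
$$|H_\sigma|\le B/10,\qquad\|H_\sigma'\|_\infty\le\rho,\qquad\|A_\sigma'\|_2^2\le CN^{-1/4}/\rho,\tag{19}$$
$$\int|KH_\sigma|^2/KB\le C\Delta^2N^{-3/4}|\sigma|^2,\tag{20}$$
$$\mathrm{Im}\int\overline{H_\sigma}H_\sigma'\ge\Delta.\tag{21}$$
Here (19) and (21) are for $\sigma\in\{-1,1\}^N$, and (20) is for all $\sigma\in\mathbb R^N$.

By (18) and Fourier inversion, $|H_\sigma|+|H_\sigma'|\le e^{-3\omega^2/8+o(\omega^2)}$ for sign vectors $\sigma$. By (18) and Parseval's identity, for all $\sigma$,
$$\|A_\sigma'\|_2^2\le C\lambda^2\omega^2\,N\omega|\sigma|^2,\qquad\|KH_\sigma\|_2^2\le C\lambda^2e^{-2\omega^2}N\omega|\sigma|^2.$$
On $[0,15l]$, both $B$ and $KB$ are at least $\rho/3$. At distance $d$ from this interval,
$$B\ge c\rho e^{-(d+1)^2/4},\qquad KB\ge c\rho e^{-(d+1)^2/6},$$
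$$|H_\sigma|\le\lambda\|S_\sigma\|_1e^{-(d+l/2)^2/2},\qquad|KH_\sigma|\le\lambda\|S_\sigma\|_1e^{-(d+l/2)^2/4}.$$
These bounds give (19) and (20).

The left side of (21) equals
$$\frac{\lambda^2}{2\pi}\int te^{-t^2}|S_\sigma^{\rm ft}(t-\omega)w^{\rm ft}(t-\omega)|^2dt.$$
We have $\|S_\sigma\|_2^2=N^2\omega$ and $\|S_\sigma(\cdot+u)-S_\sigma\|_2^2\le4(N+1)|u|$. Averaging over $u\in[0,6\omega]$ shows that all but a fraction $O(1/N)$ of $\int|S_\sigma^{\rm ft}|^2$ lies in $\{|\xi|\le1/(3\omega)\}$. On that set $w^{\rm ft}\ge1/2$, by the variance bound. This part of the integral is thus at least a constant multiple of $\lambda^2N^2\omega^2e^{-\omega^2}$. Negative values of $t$ are negligible, since there $|w^{\rm ft}(t-\omega)|\le Ce^{-1.8\omega^2}$. This proves (21).

**Induction.** Start from $f_0=K\phi$ and $G_0=0$. Given $(f_{k-1},G_{k-1})$, take a large frequency $\omega_k$, and mark the corresponding quantities by $k$. For $\sigma\in\{0\}\cup\{-1,1\}^{N_k}$, let $P_\sigma$ be the law with
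$$f=f_{k-1}+B_k-\Big(\int B_k\Big)K\phi+\mathrm{Re}\,H_\sigma,\qquad G=G_{k-1}+\mathrm{Im}\,H_\sigma.$$
We keep $\sum_k\int B_k\le1/2$. By (19), every $f$ so obtained is a positive density, and $|G|\le f/9$.

Under $P_0$, the density of $(X,Y)$ is at least $(4/9)KB_k$. The density under $P_\sigma$ differs from it by a function linear in $\sigma$. Let $\Sigma$ be the Gram matrix in $L^2(P_0)$ of the $N_k$ corresponding scores. By (20), $\|\Sigma\|\le C\Delta_k^2N_k^{-3/4}$.

Set $n_k=\lceil N_k^{1/8}\Delta_k^{-2}\rceil$. Consider the uniform mixture of the $P_\sigma^{n_k}$ over sign vectors. With $\sigma$ and $\tilde\sigma$ independent uniform sign vectors, its likelihood ratio with respect to $P_0^{n_k}$ has second moment
$$E(1+\sigma^\top\Sigma\tilde\sigma)^{n_k}\le\exp(n_k^2N_k\|\Sigma\|^2/2)\le\exp(CN_k^{-1/4}).$$
For large $\omega_k$, the mixture is therefore within $1/10$ of $P_0^{n_k}$ in total variation.

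The difference $\theta(P_\sigma)-\theta(P_0)$ is the left side of (21) plus a term linear in $\sigma$. It is thus at least $\Delta_k$ for at least half of the sign vectors.

Let $\mathcal E=\{\tilde\theta_{n_k}\le\theta(P_0)+\Delta_k/2\}$. If $P_0(\mathcal E)\le3/4$, select $\sigma=0$. Otherwise the mixture gives $\mathcal E$ probability at least $0.65$. Then some $\sigma$ with $\theta(P_\sigma)\ge\theta(P_0)+\Delta_k$ has $P_\sigma(\mathcal E)\ge1/4$, and we select it. In either case, the selected law $P^{(k)}=(f_k,G_k)$ satisfies
$$P^{(k)}\big(|\tilde\theta_{n_k}-\theta(P^{(k)})|\ge\Delta_k/2\big)\ge1/4.$$

As $\omega_k\to\infty$, the increments of $(f,G)$ tend to zero in $L^1$, and their derivatives tend to zero uniformly. We may therefore let $\omega_k$ grow so fast that $P^{(k)}$ converges to a law $P$ satisfying, for every $k$,
$$n_k\,\mathrm{TV}(P,P^{(k)})\le1/20,\qquad|\theta(P)-\theta(P^{(k)})|\le\Delta_k/4.$$
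Then $P(|\tilde\theta_{n_k}-\theta(P)|\ge\Delta_k/4)\ge1/5$, while $\sqrt{n_k}\Delta_k\ge N_k^{1/16}\to\infty$.

We also require that the intervals $[l_k/2,14l_k]$ be disjoint, that $\sum_kN_k^{-1/4}<\infty$, that $\sum_{j>k}\rho_j\le\rho_k$, and that $Kf_{k-1}\le\rho_k$ on $[l_k/2,\infty)$. The last requirement can be met because $Kf_{k-1}$ has Gaussian tails and $l_k/\omega_k\to\infty$.

**Verification of the assumptions.** Let $A_k$ be the function selected at stage $k$. Equation (2) holds with
$$a=\Big(1-\sum_k\int B_k\Big)\phi'+\sum_k\rho_k(K1_{[0,15l_k]})'+\sum_k\mathrm{Re}\,A_k',\qquad b=\sum_k\mathrm{Im}\,A_k'.$$
The first two terms of $a$ are bounded. On the support of $A_k$ we have $p\le4\rho_k$. By (19), $J(P)\le C+C\sum_kN_k^{-1/4}<\infty$, so Assumption V holds.

Next, $p\le K^2\phi+1.1\sum_kKB_k$. On $\{|x|\le15.5\,l_k\}$, the exponent in T(1/1000) is at most $0.241\,\omega_k^2$ for large $\omega_k$, while $\int KB_k=15l_ke^{-\omega_k^2/4}$. Outside this set, $KB_k(x)\le\rho_ke^{-cx^2}$. Summing over $k$ proves T(1/1000).

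Finally, $|A_k'|+|A_k''|\le e^{\omega_k^2/4}$, and $A_k$ vanishes on $(-\infty,l_k/2)$. Hence $a$, $b$, $a'$ and $b'$ are continuous and $O(e^{x^2/8})$. It follows that $f$ and $G$, and therefore $g$, are infinitely differentiable. For $Z\sim N(0,1)$ and the Hermite polynomials $\mathrm{He}_j$,
$$f^{(j+1)}(x)=E[a(x+Z)\mathrm{He}_j(Z)],\qquad\frac{\mathrm{He}_{2k}(0)}{(2k)!}=\frac{(-1/2)^k}{k!},\qquad \mathrm{He}_{2k+1}(0)=0.$$
So $\sum_k(-1/2)^kf^{(2k+1)}(x)/k!$ is the Hermite expansion of $a(x+\cdot)$, evaluated at zero. This expansion and its derivative converge in $L^2(\phi)$, so it converges locally uniformly, and its value at zero is $a(x)$. The same argument applies to $b$. Thus (3) converges everywhere to $r$. ∎
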